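# The Price of Honest Routing: Tight Bounds for Auditing LLM APIs Against Several Approved Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can legitimately be served in several configurations, such as FP32 and FP16. The SCORE audit tests each approved configuration separately, which presumes that an honest provider uses the same one on every prompt. We determine the cost of removing this assumption. An honest provider may choose any of $R$ configurations for each prompt, and responses take $d$ values. Per prompt, the auditor receives $K$ independent target completions and $M\ge K$ completions from each reference. It must detect targets whose average total variation distance from the nearest approved configuration is at least $\epsilon$. For sufficiently small $\epsilon$, this is impossible when $K<2R$. For $K\ge 2R$, we determine the minimax number of prompts jointly in $d,K,M,\epsilon$, up to constants depending only on $R$ and the error level. For fixed $K$ and $M$, it is $\Theta((d^2/\epsilon^4)^R)$, the $R$-th power of the single-reference rate. With known reference probabilities and fixed $K$, it falls to $\Theta(d/\epsilon^4+\epsilon^{-4R})$.

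## 1 Introduction

Customers of a hosted language model usually see nothing but its text. Model equality tests compare that text with samples from a trusted reference (Gao et al., 2025). SCORE (Anonymous, 2026) does so with output-only access to both endpoints, and its threat model lets a provider substitute another model at a prompt-dependent rate.

Often more than one reference is acceptable. In its study of commercial endpoints, SCORE approves both full-precision and FP16 weights, and flags a provider when both comparisons reject. This rule is valid if an honest provider commits to one configuration. A provider might instead run both and assign prompts to replicas by a hash. Every response then comes from an approved model, yet both comparisons can reject.

**Table 1:** Minimax number of prompts, up to constants, for fixed $R$, fixed $K\ge2R$, and small $\epsilon$.

| Honest behavior | Output-only references (fixed $M\ge K$) | Known references |
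|---|---|---|
| One configuration throughout | $d^2/\epsilon^4$ | $d/\epsilon^4$ |
| Per-prompt choice among two | $d^4/\epsilon^8$ | $d/\epsilon^4+\epsilon^{-8}$ |
| Per-prompt choice among $R$ | $(d^2/\epsilon^4)^R$ | $d/\epsilon^4+\epsilon^{-4R}$ |

One would like an audit that accepts such routing, uses only text, and repeats each prompt only a few times, since repetition makes an audit recognizable. We establish how well any procedure can meet these three requirements. The lower bounds concern raw completions, so they cover every choice of score, encoder, and rank statistic.

We make three contributions.

- **The minimax rate.** For fixed $R$, small $\epsilon$, and all $2R\le K\le M$, we prove matching upper and lower bounds with no logarithmic gap. Table 1 shows special cases.
- **The cost of output-only access.** For fixed $K$, $\epsilon$, and $R\ge2$, routing increases the prompt count by only a constant factor exactly when $M\gtrsim d^{1-1/(4R-1)}$. For two configurations, this threshold is $d^{6/7}$.
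- **A limit on SCORE's design.** Its default $K=5$ can support two approved configurations. With three, targets at average distance above $0.14$ can escape every valid test with that budget, however many prompts are used.

## 2 Related Work

**Auditing LLM APIs.** The two-reference rule comes from Gao et al. (2025). Zhu et al. (2026) test ranks against a fully accessible reference, and Zhang et al. (2026) analyze query budgets for routing dilution. SCORE proves that $O(\eta^{-2})$ probes detect a fixed form of substitution at rate $\eta$, provided its first-order effect on the ranks is nonzero. It gives no lower bound. These analyses treat routing as part of the alternative, whereas we also allow it under the null.

**Distribution testing.** Optimal rates are known for comparing two distributions (Chan et al., 2014; Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). Related methods handle many sparsely sampled distributions (Levi et al., 2013; Canonne et al., 2018). Our case $R=1$ belongs to this line, and our contribution concerns $R\ge2$. Likelihood-free testing (Gerber and Polyanskiy, 2022; Kumar et al., 2026) decides which of two sampled references equals a target, given that one does. We test that promise across many prompts. We borrow paired perturbations from Paninski (2008), flattening and heavy-symbol masking from the closeness-testing literature, sensitivity weights from Langberg and Schulman (2010), and learned test features from Gerber et al. (2023).

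**Mixtures and moments.** Vandermeulen and Scott (2019) show that groups of $2R$ observations determine an $R$-component mixture, while groups of $2R-1$ need not. McCormack (2025) relates the existence of unbiased tests to the degree of a separating polynomial. Our threshold $K=2R$ adapts this known mechanism. Our known-reference rate parallels the Gaussian mixture estimation rate of Doss et al. (2023), in which dimension and mixture order enter separate terms. The main new result is the sharp rate with sampled references, where this separation can fail.

## 3 Problem Formulation

**Models.** Prompts $x$ lie in a finite set, and responses lie in $[d]$, with $d\ge2$. In SCORE, a prompt is one position of one probe under one condition, and the response is the first lexical unit. The target has response law $Q^x$, and the approved configurations have laws $P_1^x,\dots,P_R^x$. These laws may vary arbitrarily with $x$. We usually omit the superscript.

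**Audit distribution.** The auditor draws $n$ independent prompts from a distribution $\mu$. On each, it obtains $K$ target completions and $M$ completions per reference, all independent given the prompts. SCORE's defaults correspond to $K=5$ and $M=100$. We write $M=\infty$ when the reference laws are known.

**Hypotheses.** With $\delta(x)=\min_r\mathrm{TV}(Q^x,P_r^x)$, we test

$$H_0:\ \mathbb E_\mu\,\delta(x)=0\qquad\text{against}\qquad H_1:\ \mathbb E_\mu\,\delta(x)\ge\epsilon .$$

**Testing objective.** Fix $\alpha\in(0,1/4]$. Let $n^*$ be the least $n$ for which some test has both error probabilities at most $\alpha$, for every prompt set, every $\mu$, and all response laws. Constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on $R$ and $\alpha$ unless stated otherwise. Define

$$\lambda=\max\{1,d/M\},\qquad \phi=\sqrt{d\lambda},\qquad A=\frac{\phi^2}{K^2\epsilon^4},\qquad B=\frac1{K\epsilon^2}+\frac{\phi^2}{KM\epsilon^4}.$$

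## 4 Method

Under $H_0$, the product of the target's squared distances to the references vanishes on every prompt. Section 4.1 estimates this product. Section 4.2 reduces its dimension when reference samples are plentiful. Throughout, $2R\le K\le M<\infty$.

### 4.1 Products of Squared Distances

**Batches.** Put $m=\lfloor M/12\rfloor$ and $k=\max\{1,\lfloor K/(12R)\rfloor\}$. The vectors $\hat Q,\hat P_r$ are empirical laws of fresh batches of size $k$. Let $\mathbf P$ be the $d\times R$ matrix with columns $P_r$. The matrices $\hat{\mathbf P},\hat{\mathbf P}_0,\hat{\mathbf P}_1,\hat{\mathbf P}_2$ are independent empirical versions with $m$ completions per column. They are zero if $m=0$.

**Reference-adapted weights.** For each prompt, define

$$\pi_y=\frac1d+\sup\{|u_y|:u\in\operatorname{range}\hat{\mathbf P}_0,\ \|u\|_1\le1\},\qquad \langle u,v\rangle=\sum_y\frac{u_yv_y}{\pi_y}.$$

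We write $\|\cdot\|$ for the resulting norm on $\mathbb R^d$ and $|\cdot|$ for the usual norm on $\mathbb R^R$.

**Product statistic.** Suppose that, after a training stage on a prompt, we can sample Euclidean vectors $X_1,\dots,X_J$ independently. Let $W_r$ be the inner product of two independent copies of $X_r$, and set

$$T=\omega\prod_{r=1}^JW_r .$$

The *undamped* statistic has $\omega=1$. The *damped* statistic at scale $\sigma$ uses two further independent copies $W_r',W_r''$:

$$L_r=1+\frac{|W_r'|+|W_r''|}{\sigma^2},\qquad \omega=\frac{\min_rL_r}{\prod_rL_r}.$$

Damping keeps distant references from inflating the variance. The *product test* rejects when the sum of $T$ over prompts reaches a threshold $\tau\asymp n\epsilon^{2J}$, specified in Lemma A.1.

**Direct test.** Take $J=R$, $X_r=\hat Q-\hat P_r$, and $\sigma^2=\phi/k+\epsilon^2$. Use damping when $\lambda>\phi/k$.

### 4.2 Output-only Projection

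Let $\rho=c_1\epsilon$ for a small constant $c_1$. If $R\ge2$ and $m\ge\phi/\rho^2$, we replace the direct test by two tests and reject when either rejects. Define

$$H=\hat{\mathbf P}_1^*\hat{\mathbf P}_2+hI,\qquad \Theta=H^{-1}\hat{\mathbf P}_1^*,\qquad V=1+\frac{\phi^2}{m\rho^2}.$$

Here $*$ denotes the adjoint for $\langle\cdot,\cdot\rangle$, and $h\ge\rho^2$ is minimal subject to $\theta^\top H\theta\ge\rho^2|\theta|^2$ for all $\theta$.

**Projected test.** Take $J=R$ and $X_r=\Theta(\hat Q-\hat P_r)$, with squared norm $\theta^\top H\theta$ on $\mathbb R^R$. Set $\sigma^2=V/k+\epsilon^2$, and use damping when $k>1$.

**Residual test.** Take $J=1$, $\sigma^2=\phi/k+\epsilon^2$, and no damping. Two target batches $\hat Q',\hat Q''$ join the training stage, and

$$G=\frac{\sigma^2}{\sigma^2+\rho^2|\Theta\hat Q'|^2+\rho^2|\Theta\hat Q''|^2},\qquad X_1=\sqrt G\,\Big(\hat Q-\hat{\mathbf P}\Theta\hat Q,\ \frac{\rho}{\sqrt\lambda}\hat Q\Big).$$

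Each copy of $X_1$ uses one fresh $\hat Q$ and one fresh $\hat{\mathbf P}$.

**Query complexity.** An $R$-fold product uses $2Rk$ target completions, or $6Rk$ with damping. Since $\phi\ge\lambda$, damping occurs only when $k>1$. The residual test uses $4k$ target completions. Each test uses at most $5m$ completions per reference, or $3m$ plus its batches of size $k$. All these counts fit the budgets. The projected and residual tests may share data, since we combine them by a union bound.

## 5 Results

Below, $\epsilon_R>0$ depends only on $R$. Proofs appear in Appendices A and B.

### 5.1 Auditing an Honest Router

Separate comparisons do not test $H_0$. Consider SCORE probes with two lexical units and distinct first units. Configuration 1 always returns the held-out unit. Configuration 2 returns it without the control prefix, and returns a less similar unit with the prefix. An honest provider assigns half of the probes to each.

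Against configuration 1, half of the ranks are uniform and half lie in the top rank cell. Against configuration 2, half are uniform and half lie in the bottom cell. Both rank distributions are nonuniform, so both Cramér–von Mises tests reject with probability tending to one. This is consistent with SCORE's validity theorem, whose null excludes this provider.

### 5.2 Auditing with Too Few Completions

**Theorem 1 (Impossibility).** *If $K<2R$ and $0<\epsilon\le\epsilon_R$, then $n^*=\infty$ for all $d\ge2$ and $M\le\infty$.*

For example, let three references return a given word with probabilities $\frac{2+\sqrt3}4,\frac12,\frac{2-\sqrt3}4$, and a second word otherwise. An honest provider assigns each prompt to a uniformly random reference. A dishonest provider assigns each prompt one of the word probabilities $1,\frac34,\frac14,0$, with chances $\frac16,\frac13,\frac13,\frac16$. The first five moments agree, so five completions have the same law for both providers. The dishonest provider's expected distance is $\sqrt3/12>0.14$.

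### 5.3 Auditing at the Minimax Rate

**Theorem 2 (Minimax prompt complexity).** *Fix $R\ge1$ and $\alpha\in(0,1/4]$. For all $d\ge2$, finite $K$ with $2R\le K\le M\le\infty$, and $0<\epsilon\le\epsilon_R$,*

$$\boxed{\,n^*\asymp\frac1\epsilon+A+\min\{A,B^2\}^R.\,}$$

*The lower bound also holds for auditors that choose prompts adaptively, provided they take at most $K$ target completions and $M$ completions per reference on each prompt.*

If an honest provider must use one configuration throughout, the rate is $1/\epsilon+A$. The upper bound follows from $R$ single-reference tests, and the lower bound from identical references. The last term in Theorem 2 is therefore the price of routing. It has order $A^R$ whenever

$$M\lesssim\max\{d^{2/3}\epsilon^{-4/3},\ \sqrt d\,\epsilon^{-2}\}.$$

The hard instances for this term lie within SCORE's threat model. The honest provider routes prompts uniformly at random. The dishonest provider serves $(1-\eta)P_1+\eta Q_{\rm alt}$ with $\eta\asymp\epsilon$. Since $\min\{A,B^2\}\ge(K\epsilon^2)^{-2}$, two approved configurations and fixed $K$ already force $\Omega(\eta^{-8})$ prompts in the worst case, even with known references.

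### 5.4 Auditing Across Reference Budgets

Substituting into Theorem 2 gives Table 2. Reference samples are most valuable in the second regime, where multiplying $M$ by $t$ divides the rate by $t^{4R}$.

**Table 2:** Minimax number of prompts for fixed $R\ge2$, fixed $K\ge2R$, and fixed $\epsilon\le\epsilon_R$.

| Reference completions per prompt | Order of $n^*$ |
|---|---|
| $K\le M\le d^{2/3}$ | $(d^2/M)^R$ |
| $d^{2/3}\le M\le d^{1-1/(4R-1)}$ | $(d/M)^{4R}$ |
| $d^{1-1/(4R-1)}\le M\le d$ | $d^2/M$ |
| $M\ge d$ | $d$ |

## 6 Conclusion

An output-only audit can accept per-prompt routing among $R$ approved models once it has $2R$ target completions per prompt. At fixed per-prompt budgets, this raises the number of prompts to the $R$-th power, and no change of score avoids the cost. Theorem 2 quantifies how much additional target or reference completions reduce it.

**Limitations and Future Work.** The bounds are worst-case and assume independent completions from stationary endpoints. The tests take $\epsilon$ as input, their constants are not optimized, and we have not run them on deployed APIs. We do not treat $M<K$, growing $R$, or honest providers that switch configurations between repetitions of one prompt.

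## A Theoretical Analysis of the Tests

### A.1 Finite-Sample Validity and Power

Given the prompt and its training stage, let $\Sigma_r$ be the covariance of $X_r$, and put

$$S_r=\|\mathbb EX_r\|^2,\qquad S=\min_rS_r,\qquad f=\max_r\|\Sigma_r\|_F .$$

Say that a test *has signal $c_0$* if there is a set $\mathcal X_1\subseteq\{x:\delta(x)\ge\epsilon/2\}$ such that

$$\mathbb E[\delta\,1_{\mathcal X_1}]\ge\epsilon/4,\qquad \Pr(S\ge c_0\epsilon\delta(x)\mid x)\ge1/8\quad\text{for all }x\in\mathcal X_1 .$$

**Lemma A.1 (Product test).** *Let $\sigma\ge\epsilon$. Let $\xi\ge1$ be determined by the prompt and training, with $\mathbb E[\xi^{2J}\mid x]\le C_0$. Assume one of the following.*

*(i) The statistic is undamped, $f\le\sigma^2(\xi+C_0\sqrt S/\epsilon)$, and $\max_rS_r\le2S+\sigma^2\xi$.*

*(ii) The statistic is damped and $f\le\sigma^2\xi+\sigma\sqrt S$.*

*There are $c,C$, depending on $J,\alpha,c_0,C_0$, with the following property. For $\tau=cn\epsilon^{2J}$ and $n\ge C(1/\epsilon+(\sigma/\epsilon)^{4J})$, the rejection probability is at most $\alpha$ if $S=0$ almost surely, and at least $1-\alpha$ if the test has signal $c_0$. In case (i) with $J=1$, the first conclusion needs only $\mathbb ES\le10^{-4}\alpha c_0\epsilon^2$.*

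*Proof.* Let $\bar T=\omega\prod_rS_r$ and $v$ be the mean and variance of $T$ given the prompt, training, and $\omega$. Since $\operatorname{Var}W_r=\|\Sigma_r\|_F^2+2\langle\mathbb EX_r,\Sigma_r\mathbb EX_r\rangle$,

$$\operatorname{Var}W_r\le f^2+2fS_r,\qquad v\le\omega^2\Big[\prod_r(S_r+f)^2-\prod_rS_r^2\Big].\tag{1}$$

*Variance.* Fix $\zeta>0$. We claim that

$$v\le\zeta\bar T^2+\sigma^{4J}\big(Z+C_\zeta\bar T/\epsilon^{2J}\big)\quad\text{for some }Z\ge0\text{ with }\mathbb EZ\le C_\zeta .\tag{2}$$

Choose $b$ with $(1+b)^{2J}=1+\zeta$. If $f\le bS$, then (1) gives $v\le\zeta\bar T^2$. Suppose now that $f>bS$.

In case (i), every $S_r+f$ is $O(\sigma^2(\xi+\sqrt S/\epsilon))$. Thus $v\lesssim\sigma^{4J}(\xi^{2J}+S^J/\epsilon^{2J})$, and $S^J\le\bar T$ gives (2).

In case (ii), $bS<\sigma^2\xi+\sigma\sqrt S$ forces $S+f\lesssim\sigma^2\xi$. If $s$ attains $S$, then $\omega\le\prod_{r\ne s}L_r^{-1}$, so

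$$v\le(S+f)^2\prod_{r\ne s}(S_r+f)^2L_r^{-2}.$$

When $S_r\le f$, the $r$-th factor is at most $4f^2$. Otherwise, by (1), each of $W_r',W_r''$ falls below $S_r/2$ with probability at most $12f/S_r$. Unless both do, $L_r\ge S_r/(2\sigma^2)$. The factor therefore has expectation at most $576f^2+16\sigma^4\lesssim\sigma^4\xi^2$ given the training. The factors are conditionally independent, which proves (2).

*Mean.* Fix $x\in\mathcal X_1$. In case (i), $\bar T\ge S^J$. In case (ii), with probability at least $1/16$ we have both $S\ge c_0\epsilon\delta(x)$ and $\xi\le C$. Given such training, (1) shows that $L_r\asymp1+S_r/\sigma^2$ for all $r$ with probability at least $1/2$. The upper estimate uses Markov's inequality. The lower estimate uses $L_r\ge1$ when $S_r/\sigma^2$ is bounded, and Chebyshev's inequality otherwise. On this event,

$$\bar T\gtrsim S\Big(\frac S{1+S/\sigma^2}\Big)^{J-1}\gtrsim S\epsilon^{2J-2}.$$

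In both cases, then, $\bar T\ge c'\epsilon^{2J-1}\delta(x)$ with conditional probability at least $1/32$. For (i) with $J=1$, we may take $c'=c_0$.

Let $Y=\delta(x)$ when $x\in\mathcal X_1$ and this inequality holds, and let $Y=0$ otherwise. Then $\mathbb EY\ge\epsilon/128$ and $\operatorname{Var}Y\le\mathbb EY$. Set $\tau=c'n\epsilon^{2J}/512$. For $n\ge C/\epsilon$, the sum $\Gamma$ of the $\bar T$ over prompts is at least $2\tau$ with probability $1-\alpha/3$. Under either null condition, Markov's inequality gives $\Gamma\le\tau/2$ with probability $1-\alpha/3$.

*Decision.* With probability $1-\alpha/3$, the sum of the $Z$ is $O(n)$. By (2), the conditional variance of $\sum T$ is then at most

$$\Big(\zeta+\frac{C_\zeta\sigma^{4J}}{n\epsilon^{4J}}\Big)\max\{\Gamma,\tau\}^2 .$$

Take $\zeta=\alpha/24$ and $n$ as stated. Chebyshev's inequality gives $|\sum T-\Gamma|<\frac12\max\{\Gamma,\tau\}$ with probability $1-\alpha/3$. Both conclusions follow. ∎

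### A.2 Effect of the Reference Sample Size

From now on, $\xi\ge1$ denotes a function of the prompt and reference training data whose moments of each order, given $x$, are bounded in terms of that order and $R$. Its value may change between occurrences. Products and deterministic weighted averages of such variables have the same property, by Hölder's and Minkowski's inequalities.

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. For such a basis $(v_i)$ of $(\operatorname{range}\hat{\mathbf P}_0,\|\cdot\|_1)$, we have $\pi_y\le1/d+\sum_i|v_i(y)|$. Hence $\sum_y\pi_y\le R+1$, and Cauchy–Schwarz gives

$$\|u\|_1\le\sqrt{R+1}\,\|u\|.\tag{3}$$

In orthonormal coordinates, one draw from a law $U$ has covariance at most $\operatorname{diag}(U_y/\pi_y)$. Since $\pi_y\ge1/d$, an empirical law of $j$ draws satisfies

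$$\|\operatorname{Cov}\hat U\|_F\le\sqrt d\,\|U\|/j.\tag{4}$$

**Lemma A.2 (Training errors).** *We have $\|P_r\|^2\le\xi\lambda$. If $m\ge\phi$, the columns $\Xi_{jr}$ of $\Xi_j=\hat{\mathbf P}_j-\mathbf P$ also satisfy:*

*(a) $\|\Xi_{jr}\|_1\le\xi\phi/\sqrt m$ and $|\Xi_{jr}(y)|/\pi_y\le\xi_y\phi/\sqrt m$, with moment bounds uniform in $y$;*

*(b) $|\langle u,\Xi_{jr}\rangle|\le\xi\sqrt{\phi/m}\,\|u\|$ for $j=1,2$ and all $u\in\operatorname{range}\mathbf P$;*

*(c) $|\langle\Xi_{1s},\Xi_{2r}\rangle|\le\xi\phi/m$.*

*Proof.* Let $p=P_r(y)$, and let $I\sim\mathrm{Bin}(m,p)$ be the corresponding count in $\hat{\mathbf P}_0$. Then $\pi_y\ge(1+I)/\max\{d,m\}$, and

$$\mathbb E(1+I)^{-l}\le l!\,\mathbb E\frac1{(I+1)\cdots(I+l)}\le\frac{l!}{((m+1)p)^l}.$$

Thus $p/\pi_y\le\xi_y\lambda$. Averaging over $y\sim P_r$ proves the first claim.

(a) Bernstein's inequality gives $|\Xi_{jr}(y)|\le\xi_y(\sqrt{p/m}+1/m)$. Both bounds follow from $\sum_y\sqrt{P_r(y)}\le\sqrt d$, $\sqrt p/\pi_y\le\xi_y\phi$, and $d/m\lesssim\phi/\sqrt m$.

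(b) Condition on $\pi$. It suffices to treat the at most $R$ vectors $u$ of an orthonormal basis. The inner product is a centered average of $m$ copies of $u_Y/\pi_Y$, with $Y\sim P_r$. This variable is bounded by $\sqrt d\le\phi$. Its second moment is at most $\max_yP_r(y)/\pi_y\le\sqrt d\,\|P_r\|\le\xi\phi$. Apply Bernstein's inequality and $\phi\le m$.

(c) Given $\pi$ and $\Xi_1$, this is a centered average of $m$ copies of $\Xi_{1s}(Y)/\pi_Y$. By the Marcinkiewicz–Zygmund inequality, its $L^l$ norm for $l\ge2$ is at most $C_l/\sqrt m$ times that of one term. Apply (a). ∎

### A.3 Power of the Direct Test

**Proposition A.3.** *The direct test succeeds with $O(1/\epsilon+A^R)$ prompts.*

*Proof.* We have $\|Q\|\le\max_r\|P_r\|+\sqrt S$. By (4) and Lemma A.2,

$$f\le\frac\phi k\big(\xi+\sqrt{S/\lambda}\big),\qquad \max_rS_r\le2S+\xi\lambda .$$

Condition (i) holds if $\lambda\le\phi/k$, and condition (ii) holds otherwise. Under $H_0$, $S=0$. Under $H_1$, (3) gives $S\gtrsim\delta(x)^2$, and the prompts with $\delta(x)\ge\epsilon/2$ contribute at least $\epsilon/2$ to $\mathbb E\delta$. The test therefore has constant signal. Finally, $(\sigma/\epsilon)^{4R}\lesssim1+A^R$. ∎

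### A.4 Power After Projection

**Proposition A.4.** *If $R\ge2$, $c_1$ is sufficiently small, and $m\ge\phi/\rho^2$, the tests of Section 4.2 together succeed with $O(1/\epsilon+A+B^{2R})$ prompts.*

*Proof.* The moment bounds for the variables $\xi$ below do not depend on $c_1$.

*The learned projection.* Put $N(\theta)=\|\mathbf P\theta\|+\rho|\theta|$. By Lemma A.2(b,c),

$$\big|\langle\hat{\mathbf P}_1\theta,\hat{\mathbf P}_2\theta\rangle-\|\mathbf P\theta\|^2\big|\le\tfrac12\|\mathbf P\theta\|^2+\xi\rho^2|\theta|^2 .$$

Hence $h\le\xi\rho^2$. Together with $\theta^\top H\theta\ge\rho^2|\theta|^2$, this gives

$$\xi^{-1}N(\theta)^2\le\theta^\top H\theta\le\xi N(\theta)^2.\tag{5}$$

Let $e_y$ and $e_r$ denote coordinate vectors. For $\theta=\Theta e_y$, the definition of $\pi$, Lemma A.2(a), and (3) give

$$\theta^\top H\theta=\frac{(\hat{\mathbf P}_1\theta)_y}{\pi_y}\le\|\hat{\mathbf P}_0\theta\|_1+\frac{|((\Xi_1-\Xi_0)\theta)_y|}{\pi_y}\le\xi_y\sqrt V\,N(\theta).$$

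By (5), it follows that

$$\sum_yU_yN(\Theta e_y)^2\le\xi V\qquad\text{for }U\in\{Q,P_1,\dots,P_R\}.\tag{6}$$

For $\theta=\Theta P_r-e_r$, we have $H\theta=-\hat{\mathbf P}_1^*\Xi_{2r}-he_r$. Lemma A.2(b,c) then gives $\theta^\top H\theta\le\xi\rho N(\theta)$, so

$$N(\Theta P_r-e_r)\le\xi\rho.\tag{7}$$

*Projected test.* Write $S^{\rm p}$ for its value of $S$, which vanishes under $H_0$. By (5) and (6), $f\le\xi V/k$ and $S_r\le\xi V$. Condition (i) holds for $k=1$, and condition (ii) holds for $k>1$. Lemma A.1 requires $O(1/\epsilon+B^{2R})$ prompts.

*Residual test.* Now let $\theta=\Theta Q$. The value of $S$ is

$$S^{\rm res}=G\big(\|Q-\mathbf P\theta\|^2+\rho^2\|Q\|^2/\lambda\big).$$

Under $H_0$, (7) and Lemma A.2 give $\mathbb ES^{\rm res}\le C\rho^2$. Since $V\le2\phi$, (6) implies that, given the reference training,

$$\mathbb E\,N(\Theta\hat Q-\theta)^2\le\xi\sigma^2.\tag{8}$$

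The vector $X_1/\sqrt G$ is the sum of

$$(\hat Q,\rho\hat Q/\sqrt\lambda),\qquad(-\mathbf P\Theta\hat Q,0),\qquad(-(\hat{\mathbf P}-\mathbf P)\Theta\hat Q,0).$$

Its covariance is at most three times the sum of theirs. By (4) and (8), their Frobenius norms are at most $2\sqrt d\,\|Q\|/k$, $\xi\sigma^2$, and $\xi(\phi/m)\mathbb E|\Theta\hat Q|^2$, respectively. Put $z=\rho^2|\theta|^2/\sigma^2$. Using $G\|Q\|\le\sqrt{\lambda S^{\rm res}}/\rho$, we obtain

$$f\le6\sigma^2\sqrt{S^{\rm res}}/\rho+\xi\sigma^2(1+Gz).$$

If either $|\Theta\hat Q'|$ or $|\Theta\hat Q''|$ is at least $|\theta|/2$, then $Gz\le4$. By (8), the remaining event has conditional probability at most $\xi/z^2$, and $Gz\le z$ there. Thus $\xi(1+Gz)$ has bounded second moment. Condition (i) holds with $J=1$, and Lemma A.1 requires $O(1/\epsilon+A)$ prompts.

*One test has signal.* Fix $x$ with $\delta=\delta(x)\ge\epsilon/2$, and let $r$ attain $S^{\rm p}$. By (5) and (7), $N(\theta-e_r)\le\xi(\sqrt{S^{\rm p}}+\rho)$. Combine this with (3), (8), and Markov's inequality. With probability at least $1/2$,

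$$\delta\le C\big(\|Q-\mathbf P\theta\|+\sqrt{S^{\rm p}}+\rho\big),\qquad 1/G\le C(1+S^{\rm p}/\epsilon^2).$$

On this event, suppose $S^{\rm p}<c\epsilon\delta$, with $c$ and $c_1$ small. Then $\|Q-\mathbf P\theta\|\gtrsim\delta$ and $G\gtrsim\epsilon/\delta$, so $S^{\rm res}\gtrsim\epsilon\delta$.

Therefore, on each such prompt, one of the two tests has $S\ge c_0\epsilon\delta$ with probability at least $1/4$. Splitting the prompts accordingly shows that, under $H_1$, one test has signal $c_0$. This $c_0$ remains valid as $c_1$ decreases. Choose $c_1$ small enough that $C\rho^2$ meets the null tolerance of Lemma A.1, and run both tests with error $\alpha/2$. ∎

*Proof of the upper bound in Theorem 2.* For $R=1$, use Proposition A.3. Let $R\ge2$. If $m\ge\phi/\rho^2$, then $B^2\lesssim A$, and Proposition A.4 gives the claim. Otherwise $M\lesssim\phi/\epsilon^2$, so $A\lesssim B^2$, and Proposition A.3 gives it. For $M=\infty$, simulate a sufficiently large finite $M$. ∎

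## B Lower Bounds Under Prompt-Dependent Routing

### B.1 Reduction and Moment Matching

**Lemma B.1.** *Let $\Pi_0,\Pi_1$ be distributions over tuples $(Q,P_1,\dots,P_R)$, with $\delta=0$ under $\Pi_0$ and $\mathbb E_{\Pi_1}\delta>\epsilon$. Let $\mathbb L_0,\mathbb L_1$ be the resulting laws of one prompt's data. If $\mathrm{TV}(\mathbb L_0^{\otimes n},\mathbb L_1^{\otimes n})<1/2$, then $n<n^*$. In particular, $n^*\ge1/(2\chi^2(\mathbb L_1\|\mathbb L_0))$.*

*Proof.* Let $\mu$ be uniform on a large set, and assign each prompt an independent tuple from $\Pi_0$ or from $\Pi_1$. As the set grows, the sampled prompts are distinct and the second instance satisfies $H_1$, both with probability tending to one. The two error probabilities therefore sum to more than $1/2\ge2\alpha$. The last claim follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$.

An adaptive auditor can be given all permitted completions when it first selects a prompt. Each new prompt then yields an independent draw from the same law, so the bound is unchanged. ∎

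Let $\nu_0$ and $\nu_1$ be the laws of

$$t=\tfrac12\Big(\cos\frac{\pi j}{2R}-\cos\frac{\pi}{2R}\Big),$$

where $j$ is uniform on the odd and on the even residues modulo $4R$, respectively. Averaging over $2R$ equally spaced angles integrates every trigonometric polynomial of degree below $2R$ exactly. Thus $\nu_0$ and $\nu_1$ share their moments through order $2R-1$. They have disjoint finite supports in $[-1,1]$, and $\nu_0$ is uniform on $R$ points $a_1=0,a_2,\dots,a_R$.

*Proof of Theorem 1.* Use two symbols, with $P_r(1)=(1+a_r)/2$ and $Q(1)=(1+t)/2$. The probability of any string of $K$ target responses is a polynomial in $t$ of degree at most $K<2R$. Hence $t\sim\nu_0$ and $t\sim\nu_1$ give $\mathbb L_0=\mathbb L_1$. The mean distance under $\nu_1$ is a positive constant depending only on $R$. Apply Lemma B.1. ∎

### B.2 The Routing Term

**Proposition B.2.** *Under the assumptions of Theorem 2, $n^*\gtrsim\min\{A,B^2\}^R$.*

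*Proof. Construction.* Form $D=\lfloor d/2\rfloor$ pairs of symbols. Put $\gamma=M/(2D)$ if $M<D$, and $\gamma=0$ otherwise. Independently, each pair is *heavy* with probability $\gamma$ and receives a uniform sign $s$. Both symbols of a heavy pair have weight $1/M$ at every endpoint. The symbols of any other pair have weights

$$\frac{1\pm\eta sa_r}D\ \text{ at reference }r,\qquad\frac{1\pm\eta st}D\ \text{ at the target}.$$

Here $\eta\le1/2$, and a single $t\sim\nu_i$ is shared by all pairs under hypothesis $i$. All endpoints have the same total weight $\Omega\ge2$, which depends only on the number of heavy pairs. Dividing by $\Omega$ gives the response laws. Note that $Q\ge(1-\eta)P_1$, as asserted in Section 5.3.

*Poisson sampling.* Draw independent Poisson counts whose means are the weights times $K$ at the target and times $M$ at each reference. Let $\mathbb M_i$ be their law. Let $\mathcal E$ be the event that the target total is at least $K$ and each reference total is at least $M$. Given the construction, $\mathcal E$ has probability at least $2^{-R-1}$, and this probability depends only on $\Omega$.

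Define $\Pi_i$ by conditioning the construction on $\mathcal E$. Then $t$ keeps its law and remains independent of the heavy set and signs. Given $\mathcal E$, subsampling the counts in random order produces exactly $\mathbb L_i$. Since $\mathbb M_0(\mathcal E)=\mathbb M_1(\mathcal E)$,

$$\chi^2(\mathbb L_1\|\mathbb L_0)\le2^{R+1}\chi^2(\mathbb M_1\|\mathbb M_0).\tag{9}$$

If $\ell$ is the fraction of non-heavy pairs, then $\delta=\eta\,(\ell/\Omega)\min_r|t-a_r|$. By Markov's inequality, $\ell\ge1/4$ and $\Omega\le7/2$ with probability at least $1/3$ before conditioning, and at least $2^{-R-1}/3$ afterward. Thus $\eta=C\epsilon$ gives $\mathbb E_{\Pi_1}\delta>\epsilon$, while $\eta\le1/2$ for $\epsilon\le\epsilon_R$.

*One pair.* Let $p_t$ be the law of the counts on one pair, given $t$. For a non-heavy pair of sign $\pm$, let $g_\pm$ be the law of the reference counts. Put $\bar g=(g_++g_-)/2$ and $\tilde g=(g_+-g_-)/2$. The target counts have law $b_{\pm t}$, where

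$$b_t(j,j')=b_0(j,j')(1+\eta t)^j(1-\eta t)^{j'}.$$

With $b_t^{\rm e},b_t^{\rm o}$ denoting the even and odd parts in $t$,

$$p_t-p_0=(1-\gamma)\big[\bar g\otimes(b_t^{\rm e}-b_0)+\tilde g\otimes b_t^{\rm o}\big].$$

Each coordinate is a polynomial in $t$, and $\sum p_t=1$ for all complex $t$. We bound $\chi(t)=\sum|p_t-p_0|^2/p_0$ on a circle $|t|=\Lambda$. We use the identity

$$\sum_j\frac{\mathrm{Poi}_u(j)\,\mathrm{Poi}_{u'}(j)}{\mathrm{Poi}_w(j)}=e^{(u-w)(u'-w)/w}\qquad(u,u'\in\mathbb C,\ w>0).\tag{10}$$

If $M\ge D$, then $p_0=\bar g\otimes b_0$. With $z=2K\eta^2\Lambda^2/D$, identity (10) gives

$$\chi(t)\le2(\cosh z-1)+2\sinh z\sum\tilde g^2/\bar g .$$

The last sum is at most $1$. It is also at most $\sum(\sqrt{g_+}-\sqrt{g_-})^2\le4RM\eta^2/D$, by subadditivity of squared Hellinger distance over the $2R$ Poisson counts. For $M=\infty$, replace the reference counts by the sign itself and use the bound $1$.

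If $M<D$, then $p_0$ is at least $\gamma$ times the law of a heavy pair. That law has Poisson means $1$ at the references and $K/M\le1$ at the target. Put

$$z=\frac{2KM\eta^2\Lambda^2}{D^2},\qquad z'=\frac{2M^2\eta^2}{D^2}\sum_ra_r^2\le2R .$$

Identity (10) now gives

$$\chi(t)\le\frac{2e^{2R+2}}\gamma\big[\cosh z'\,(\cosh z-1)+\sinh z'\sinh z\big].$$

In both cases $z^2\lesssim\Lambda^4/A$. When $z\le1$, substituting the definitions of $A$ and $B$ yields

$$D\chi(t)\le C\big(\Lambda^4/A+\Lambda^2/B\big).\tag{11}$$

Choose $\Lambda^4=c\min\{A,B^2\}$, with $c$ small enough that $z\le1$ and $D\chi(t)\le1$. We may assume $\Lambda\ge2$, since otherwise $n^*\ge1$ proves the proposition.

*All pairs.* Expand $p_t^{\otimes D}=\sum_j\Phi_jt^j$, and write $\|F\|_\circ^2=\sum|F|^2/p_0^{\otimes D}$. On the circle,

$$\|p_t^{\otimes D}\|_\circ^2=(1+\chi(t))^D\le e .$$

Parseval's identity, applied coordinatewise, gives $\|\Phi_j\|_\circ\le\sqrt e\,\Lambda^{-j}$. We have $\mathbb M_i=\int p_t^{\otimes D}\,d\nu_i(t)$, so the terms with $j<2R$ cancel in the difference:

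$$\|\mathbb M_1-\mathbb M_0\|_\circ\le2\sum_{j\ge2R}\|\Phi_j\|_\circ\le4\sqrt e\,\Lambda^{-2R}.$$

Since $\nu_0(\{0\})=1/R$, we have $\mathbb M_0\ge p_0^{\otimes D}/R$. Hence $\chi^2(\mathbb M_1\|\mathbb M_0)\le16eR\,\Lambda^{-4R}$. Equation (9) and Lemma B.1 give $n^*\gtrsim\Lambda^{4R}$. ∎

### B.3 The Remaining Terms

*Proof of the lower bound in Theorem 2.* For the term $A$, repeat the preceding proof with every $a_r=0$, with $\nu_0$ the point mass at $0$, and with $\nu_1$ uniform on $\{-1,1\}$. Now $\tilde g=0$, so the second term of (11) disappears and we may take $\Lambda^4=cA$. The moments of orders $0$ and $1$ agree, which gives $n^*\gtrsim\Lambda^4\asymp A$.

For the term $1/\epsilon$, let every reference be a point mass on one symbol. Under $\Pi_1$, make the target a point mass on a second symbol with probability $2\epsilon$, and equal to the references otherwise. The $n$-prompt laws differ by at most $2n\epsilon$ in total variation, so $n^*\ge1/(4\epsilon)$.

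The largest of the three bounds is at least a third of their sum, which completes the proof. ∎

**Scope of the guarantees.** The lower bounds depend on the per-prompt caps and do not restrict an auditor that may repeat a prompt indefinitely. They are worst-case over response laws, so particular approved models may be much easier to audit. Rejection indicates that the target is not a per-prompt selection among the approved configurations. It does not identify what the provider serves.
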